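# Histogram driven segmentation: on the approximation threshold of *arbitrary* penalties

Claude

*Autonomous unpublished manuscript*

## 1 Model and Fractional Solutions

We begin with the energy of Motwani et al. [1], leaving its histogram term unspecified. Identify a foreground $S\subseteq V=\{1,\dots,n\}$ with its indicator vector $\mathbf x$. The MRF part is

$$f(\mathbf x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_j w_{j0}(1-x_j)+\sum_j w_{j1}x_j ,\tag{1}$$

with nonnegative rational coefficients. Where stated, we also allow *directed terms* $c'_{ij}(x_i-x_j)_+$ with $c'_{ij}\ge0$.

The histogram bins $B_b$ are disjoint sets of voxels that need not cover $V$, and $s_b(S)=|S\cap B_b|$. The bins are grouped into disjoint *blocks*. A block of $d$ bins carries a *penalty* $\Psi:\mathbb N^d\to\mathbb R_{\ge0}$, and $\Psi(S)$ denotes its value at the counts of $S$ in those bins. For a family $\mathcal F$ of penalties, the problem is

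$$\min_{S\subseteq V}\ E(S)=f(S)+\sum_g\Psi_g(S),\qquad \Psi_g\in\mathcal F.\tag{2}$$

Any member of $\mathcal F$ may be applied to bins of any size. Until Section 5, $d$ is bounded and the penalties are input as tables of rationals. When $d=1$ we speak of a *per-bin* penalty and write $\varphi$.

In [1] the penalty is the squared distance to the histogram $\hat h$ of an epitome. A constant is added to the energy of each voxel, and a factor 4 is reported for rounding a half-integral solution. Such a constant leaves the minimizer alone but changes the meaning of an approximation factor. The factor therefore depends on the whole graph of the penalty, its height included. We ask: *which feature of a penalty decides how well (2) can be approximated?*

The answer is one number $\kappa(\mathcal F)\in[0,1]$, and no convexity is needed.

- If $\kappa<1$, a single algorithm achieves the factor $1/(1-\kappa)$ (Theorem 1).
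- For per-bin penalties, $\kappa$ has a closed form involving only three counts at a time (Theorem 2).
- Under the Unique Games Conjecture (UGC), every smaller factor is NP-hard (Theorem 3). This holds for (1) itself if the penalties are per-bin or nondecreasing, and with directed terms otherwise.
- For one $\ell_p$ distance over all bins, with a large enough offset, the threshold under the UGC is $1/(1-\kappa_p)$, where $\kappa_p=(1-\frac1p)\exp(\frac1p-p^{1/(p-1)})$ (Theorem 4).

Note that absolute and squared histogram differences were used for cosegmentation in [2, 3]. Ene, Vondrák and Wu [4] turn integrality gaps of the basic LP into Unique Games hardness for minimization problems containing the cut predicate. They do not evaluate the gap in general, and their general rounding result was withdrawn. Constant-factor approximability of valued constraint problems is studied in [5], and optimal LP rounding for monotone hard constraints in [6].

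The closest work on counting penalties is [7]. It treats hyperedge costs that are symmetric and vanish on the empty and the full hyperedge. Those costs depend on the size of the hyperedge, so the two settings are incomparable. We know of no earlier formula for the threshold of an arbitrary histogram penalty.

For $\mathbf x\in[0,1]^V$ and $\theta\in(0,1]$, let $S_\theta=\{j:x_j\ge\theta\}$. Checking term by term, with or without directed terms, gives

$$f(\mathbf x)=\int_0^1 f(S_\theta)\,d\theta.\tag{3}$$

**Lemma 1.** *In polynomial time one can find a rational $\mathbf x\in[0,1]^V$ with the following property. Each block $g$ has a random subset $T_g$ of its voxels with $\Pr[j\in T_g]=x_j$, and*
$$f(\mathbf x)+\sum_g\mathbb E\,\Psi_g(T_g)\le\min_S E(S).$$

*Proof.* For each block and each possible count vector $t$, introduce a variable $q_t\ge0$. For each voxel $j$ of the block, introduce $u_{tj}\in[0,q_t]$. Impose

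$$\sum_t q_t=1,\qquad \sum_{j\in B_b}u_{tj}=t_bq_t,\qquad \sum_t u_{tj}=x_j .$$

Minimize $f(\mathbf x)$ plus the sum over blocks of $\sum_tq_t\Psi_g(t)$. This is a linear program of size $n^{O(d)}$, and it relaxes (2).

If $q_t>0$, the vector $(u_{tj}/q_t)_j$ lies in the unit cube and has the integer sum $t_b$ on each bin. It is therefore a rational convex combination of indicators of sets with counts $t$. Draw $t$ with probability $q_t$, and then draw such a set. □

## 2 Obtaining the Approximation Factor

The algorithm returns the best of the at most $n+1$ level sets of $\mathbf x$. To analyze it, we compare the cost of a random set with the cost of nested sets whose marginals are no larger.

A *test* for $\Psi$ consists of:

- a finite nonempty set $U$, divided into $d$ bins;
- a random set $T\subseteq U$ with rational probabilities;
- a rational vector $\mathbf x\in[0,1]^U$ with $x_j\le\Pr[j\in T]$;
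- a number $z>0$.

The *value* of the test is

$$\frac1z\left(\int_0^1\min\{\Psi(S_\theta),z\}\,d\theta-\mathbb E\,\Psi(T)\right).\tag{4}$$

Let $\kappa(\Psi)$ be the supremum of (4) over all tests, and let $\kappa(\mathcal F)=\sup_{\Psi\in\mathcal F}\kappa(\Psi)$. No value exceeds 1, and letting $z\to\infty$ shows that $\kappa\ge0$.

**Lemma 2.** *If $\kappa(\Psi)\le\kappa<1$, then every test satisfies*
$$\int_\kappa^1\Psi(S_\theta)\,d\theta\le\mathbb E\,\Psi(T).$$

*Proof.* Let $S'_\theta$ be the smallest maximizer of $\Psi$ in the chain $\{S_{\theta'}:\theta\le\theta'\le1\}$. When $\theta$ decreases, $S'_\theta$ either stays the same or is replaced by a larger set. It is constant on the same half-open intervals as $S_\theta$, and $S'_\theta\subseteq S_\theta$. Hence the $S'_\theta$ are the level sets of a rational vector $\mathbf x'\le\mathbf x$.

Put $z=\max_{\theta>\kappa}\Psi(S_\theta)$. If $z=0$ there is nothing to prove. Otherwise, $\Psi(S'_\theta)\ge z$ for $\theta\le\kappa$, while $\Psi(S_\theta)\le\Psi(S'_\theta)\le z$ for $\theta>\kappa$. The test $(U,T,\mathbf x',z)$ has value at most $\kappa$, so

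$$\kappa z+\int_\kappa^1\Psi(S_\theta)\,d\theta\le\int_0^1\min\{\Psi(S'_\theta),z\}\,d\theta\le\mathbb E\,\Psi(T)+\kappa z.\qquad\square$$

Take $\kappa=\kappa(\mathcal F)$ and apply Lemma 2 to each block of Lemma 1. Since $f\ge0$, equation (3) gives

$$(1-\kappa)\min_\theta E(S_\theta)\le\int_\kappa^1E(S_\theta)\,d\theta\le f(\mathbf x)+\sum_g\mathbb E\,\Psi_g(T_g)\le\min_SE(S).\tag{5}$$

We have proved the following.

**Theorem 1.** *Let $\mathcal F$ have blocks of bounded dimension and $\kappa(\mathcal F)<1$. The best level set of the linear program is a $1/(1-\kappa(\mathcal F))$-approximation to (2), even with directed terms.*

The algorithm does not need to know $\kappa$. Drawing the threshold from an upper interval is a familiar device; see [8, 9]. Section 4 shows that, under the UGC, it is optimal here.

## 3 Evaluating the Factor for Per-Bin Penalties

For integers $0\le a<m<r$, write $\mu=(m-a)/(r-a)$. Define

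$$\operatorname{drop}(\varphi)=\sup_{a\le m}\frac{\varphi(a)-\varphi(m)}{\varphi(a)},\qquad
\operatorname{sag}(\varphi)=\sup_{\substack{a<m<r\\ \varphi(a)\le\varphi(r)}}\frac{(1-\mu)\varphi(a)+\mu\varphi(r)-\varphi(m)}{\varphi(r)} .\tag{6}$$

Terms with denominator zero are omitted, and an empty supremum is 0. The drop measures how far $\varphi$ falls as the count grows. The sag measures how far $\varphi$ hangs below a rising chord, relative to the top of that chord. Put $\kappa_0=\max\{\operatorname{drop}(\varphi),\operatorname{sag}(\varphi)\}$, which is nonnegative.

**Lemma 3.** *Every positive term of (6) is the value of a test in which $\mathbf x$ takes at most one value in $(0,1)$.*

*Proof.* For the drop, let $|U|=m$, $T=U$ and $z=\varphi(a)$. Let $\mathbf x$ be the indicator of $a$ voxels.

For the sag, let $|U|=r$ and $z=\varphi(r)$. Let $T$ consist of $a$ fixed voxels and a uniformly random set of $m-a$ others, and let $\mathbf x$ be its marginal vector. Then $|S_\theta|=r$ for $\theta\le\mu$, and $|S_\theta|=a$ otherwise. □

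**Lemma 4.** *Every test for $\varphi$ has value at most $\kappa_0$.*

*Proof.* Let $\gamma=\min\{\varphi,z\}$ on $\{0,\dots,|U|\}$, and let $\psi$ be its least concave nondecreasing majorant. Up to the first maximizer of $\gamma$, the function $\psi$ is the concave envelope of $\gamma$ and is strictly increasing. After that it is constant. We claim that

$$\psi(m)\le\varphi(m)+\kappa_0z\quad\text{for all }m.\tag{7}$$

There are two cases.

*Case 1:* $\psi(m)=\gamma(a)$ for some $a\le m$. The drop gives $\varphi(m)\ge(1-\kappa_0)\varphi(a)\ge(1-\kappa_0)\gamma(a)$, and (7) follows.

*Case 2:* $\psi(m)=(1-\mu)\gamma(a)+\mu\gamma(r)$, with $a<m<r$ and $\gamma(a)<\gamma(r)$. Then $\gamma(a)=\varphi(a)<\gamma(r)\le\varphi(r)$. Consider the affine function
$$\zeta\mapsto(1-\mu)\varphi(a)+\mu\zeta-\varphi(m)-\kappa_0\zeta .$$
It is nonpositive at $\zeta=\varphi(a)$ by the drop, and at $\zeta=\varphi(r)$ by the sag. So it is nonpositive at $\zeta=\gamma(r)$. Since $\gamma(r)\le z$, this gives (7).

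Next, let $R_i$ be a set of $i$ voxels with the largest values of $x_j$. Then

$$\int_0^1\min\{|S_\theta|,i\}\,d\theta=\sum_{j\in R_i}x_j\le\mathbb E|T\cap R_i|\le\mathbb E\min\{|T|,i\}.$$

The function $\psi$ is a constant plus a nonnegative combination of the functions $\min\{\cdot,i\}$. Therefore

$$\int_0^1\gamma(|S_\theta|)\,d\theta\le\int_0^1\psi(|S_\theta|)\,d\theta\le\mathbb E\,\psi(|T|)\le\mathbb E\,\varphi(|T|)+\kappa_0z.\qquad\square$$

Lemmas 3 and 4 combine into the closed form.

**Theorem 2.** *Every $\varphi:\mathbb N\to\mathbb R_{\ge0}$ satisfies $\kappa(\varphi)=\max\{\operatorname{drop}(\varphi),\operatorname{sag}(\varphi)\}$.*

**Corollary 1.** *Let $\mathcal F$ be a family of per-bin penalties.*

*(a) $\kappa(\mathcal F)=0$ if and only if every member is nondecreasing and concave.*

*(b) $\kappa(\mathcal F)<1$ if and only if there is a $\delta\in(0,1]$ such that every member satisfies $\varphi(m)\ge\delta\varphi(a)$ whenever $a\le(1+\delta)m$.*

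*Proof.* Part (a) is immediate from (6).

For (b), suppose $\kappa=\kappa(\mathcal F)<1$ and put $\delta=(1-\kappa)/2$. The drop handles $a\le m$. It also handles $a>m$ when $\varphi(a)<\varphi(0)$, since $\varphi(m)\ge(1-\kappa)\varphi(0)$. In the remaining case, the sag of the triple $(0,m,a)$ gives $\varphi(m)\ge(m/a-\kappa)\varphi(a)\ge\delta\varphi(a)$.

Conversely, suppose $\delta$ exists. The drop is at most $1-\delta$, and so is every sag term with $r\le(1+\delta)m$. For larger $r$ we have $1-\mu\ge1-m/r\ge\delta/2$. Hence
$$(1-\mu)(\varphi(r)-\varphi(a))+\varphi(m)\ge\tfrac\delta2\varphi(r),$$
which says that the sag term is at most $1-\delta/2$. □

Table 1 lists examples. The target $\hat h$ ranges over the positive integers, while $\tau>0$ and the integer $k\ge2$ are fixed.

| Penalty | $\kappa$ |
|---|---|
| $(s-\hat h)^2+\tau\hat h^2$ | $\frac1{1+\tau}$ if $\tau\le1$; $\ \frac{1+\tau}{4\tau}$ if $\tau\ge1$ |
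| $\lvert s-\hat h\rvert+\tau\hat h$ | $\frac1{1+\tau}$ if $\tau\le1$; $\ \frac2{(1+\sqrt\tau)^2}$ if $\tau\ge1$ |
| $\min\{(s-\hat h)^2,\hat h^2\}+\tau\hat h^2$ | $\frac1{1+\tau}$ |
| $\lceil s/k\rceil$ | $\frac{k-1}{2k}$ |
| $1$ if $s\ge k$, else $0$ | $\frac{k-1}k$ |

Table 1: Values of $\kappa$. The approximation factor is $1/(1-\kappa)$.

To check the table, note first that the drop is $1/(1+\tau)$ in rows 1–3 and zero in rows 4–5.

For convex $\varphi$, only sag terms with $a=0$ matter. If $\varphi(r)\ge\varphi(0)$, moving $a$ to 0 raises the chord. If $\varphi(r)<\varphi(0)$, the term is at most the drop. In rows 1 and 2 this leaves $r\ge2\hat h$.

- *Row 1.* The numerator is $m(r-m)\le r^2/4$. We maximize $1/\big(4((1-u)^2+\tau u^2)\big)$ over $u=\hat h/r\le\frac12$.
- *Row 2.* The best $m$ is $\hat h$. We maximize $2u/\big((u+1)(u+\tau)\big)$ over $u=r/\hat h-1\ge1$.
- *Row 3.* No term of (6) exceeds $1-\min\varphi/\max\varphi$.
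- *Row 4.* We have $s/k\le\varphi(s)\le(s+k-1)/k$, so the numerator is at most $(k-1)/k$. It is positive only if $\varphi(r)\ge2$. The triple $(1,k,k+1)$ attains the bound.
- *Row 5.* A positive term equals $\mu\le m/r\le(k-1)/k$. The triple $(0,k-1,k)$ attains the bound.

Rows 1 and 3 show that truncating the quadratic strictly increases $\kappa$ when $\tau>1$. With no offset, the first three penalties have $\kappa=1$.

The shifted objective of [1] is also covered. Its per-voxel constant $2\lambda\max_b\hat h_b$ combines with the terms linear in $s_b$ to give nonnegative unary costs. What remains is $\varphi(s)=\lambda s^2$, which has $\kappa=1/4$. So Theorem 1 gives $4/3$ in place of 4.

## 4 Tightness of the Factor

We first turn a test into a small instance, and then amplify it.

**Lemma 5.** *Take a test $(U,T,\mathbf x,z)$ of value $\kappa'$, and let $\varepsilon>0$. There are an instance of (2) with one block and a random set $T'$ with marginal vector $\mathbf x'$ such that*

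$$\min_SE(S)\ge z,\qquad f(\mathbf x')+\mathbb E\,\Psi(T')\le(1-\kappa')z+\varepsilon .$$

*The counts of $T'$ are distributed as those of $T$. The instance uses directed terms, but these can be omitted if $\Psi$ is nondecreasing or if $\mathbf x$ takes at most one value in $(0,1)$.*

*Proof.* Number $U$ so that $x_1\ge\dots\ge x_N$, and let $P_i=\{1,\dots,i\}$. Add a fixed foreground node $0$ with $x_0=1$ and a fixed background node $N+1$ with $x_{N+1}=0$. Edges to these two nodes stand for unary terms.

For $0\le i\le N$, join $i$ to $i+1$ by an edge of cost $(z-\Psi(P_i))_+$. At $\mathbf x$, these edges cost

$$\int_0^1(z-\Psi(S_\theta))_+\,d\theta=z-\int_0^1\min\{\Psi(S_\theta),z\}\,d\theta .\tag{8}$$

Add $z$ to the cost of each edge with $x_i=x_{i+1}$. For $1\le i<N$, add a directed term that charges $z$ when $i+1$ is foreground and $i$ is not. Both additions vanish at $\mathbf x$.

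Give each $j\in U$ its own $M$ *spare* voxels in the same bin. Join them in a path by edges of cost $z$, and give each the foreground cost $z/M$. To form $T'$, keep each $j\in T$ with probability $x_j/\Pr[j\in T]$, and otherwise exchange it for a uniformly random spare of $j$.

This preserves the counts, and $\mathbf x'$ agrees with $\mathbf x$ on $U$. The spares of $j$ have a common marginal, which is at most $1/M$. All spares together therefore cost at most $Nz/M$ at $\mathbf x'$. With (8), this gives the second inequality for large $M$.

Now suppose that $E(S)<z$. Then $S$ contains no spare. Let $i$ be the largest index with $P_i\subseteq S$. The edge from $i$ to $i+1$ is cut, so $E(S)\ge z-\Psi(P_i)+\Psi(S)$. We get a contradiction in each of the three situations:

- With directed terms, $S=P_i$.
- If $\mathbf x$ has at most one fractional value, then again $S=P_i$, because $S$ separates no two nodes of equal value.
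- If $\Psi$ is nondecreasing, then $\Psi(S)\ge\Psi(P_i)$.

Finally, any irrational costs can be rounded up within the slack $\varepsilon$. □

The amplification uses two external statements.

**Unique Games.** An instance is a graph in which each edge $e=(u,v)$ carries a permutation $\pi_e$ of $[R]$. A labeling $\ell$ satisfies $e$ if $\ell(v)=\pi_e(\ell(u))$. The UGC [10] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish two cases: some labeling satisfies a $1-\eta$ fraction of the edges, or none satisfies more than an $\eta$ fraction. A proof has been announced in [11]. We use only the statement, and keep it as an explicit hypothesis.

**Influences.** Let $\Omega=\{0,\dots,Q-1\}$ have the uniform measure. For $F:\Omega^R\to\{0,1\}$, let $\mathrm{Inf}_i(F)$ be the probability that resampling coordinate $i$ changes $F$, and let $I(F)=\sum_i\mathrm{Inf}_i(F)$. Call $F$ *$\delta$-split* if it takes each value with probability at least $\delta$. The Kahn–Kalai–Linial theorem for product spaces [12, §10.3] gives $\omega=\omega(Q,\delta,K)>0$, independent of $R$, with the following property. Every $\delta$-split $F$ with $I(F)\le K$ has a coordinate of influence at least $\omega$.

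The next lemma is the gap-to-hardness principle of [4], with soundness argued as in [13]. We give a proof because we need disjoint bins and unweighted penalties.

**Lemma 6.** *Assume the UGC. Fix an instance $f+\Psi$ with one block, voxel set $U$ and minimum at least $z$. Fix a random set $T\subseteq U$ with rational probabilities and marginals $\mathbf x$, and let $0<\varepsilon<z$. For instances of (2) with $D$ blocks, each with penalty $\Psi$, it is NP-hard to distinguish*

$$\min E/D\le f(\mathbf x)+\mathbb E\,\Psi(T)+\varepsilon\qquad\text{from}\qquad\min E/D\ge z-\varepsilon .$$

*The instances have directed terms only if $f$ does.*

*Proof.* Write $T$ as a uniform choice from a list $T_0,\dots,T_{Q-1}$, with $Q\ge2$. For each $j\in U$, choose a permutation $\sigma_j$ of $\Omega$ such that $j\in T_a$ exactly when $\sigma_j(a)<Qx_j$. It acts coordinatewise on $\Omega^R$. Choose the following constants in order, perturbing them to rationals if necessary:

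$$\alpha=\frac{\varepsilon}{2|U|},\quad\delta=\frac{\varepsilon}{4z|U|},\quad K=\frac{4z}{\alpha\delta},\quad\omega=\omega(Q,\delta,K),\quad A=\frac{8z}{\omega\delta}.$$

Then take $\eta<\min\{\varepsilon/(2A|U|),\ \delta(\omega/2K)^2\}$.

Given a Unique Games instance, create a voxel $(v,j,y)$ for each vertex $v$, each $j\in U$ and each $y\in\Omega^R$. A segmentation is a collection of functions $F_{vj}:\Omega^R\to\{0,1\}$. Draw $y$ and edges uniformly, and draw vertices in proportion to their degree. With $(y\circ\pi)_i=y_{\pi(i)}$, the normalized energy is

$$\begin{aligned}&\mathbb E_{v,y}\Big[f\big(\{j:F_{vj}(y)=1\}\big)+\Psi\big(\{j:F_{vj}(\sigma_jy)=1\}\big)\Big]\\&\quad+\alpha\sum_j\mathbb E_v\,I(F_{vj})+A\sum_j\mathbb E_{e=(u,v)}\Pr_y\big[F_{uj}(y\circ\pi_e)\ne F_{vj}(y)\big].\end{aligned}\tag{9}$$

The last two terms are sums of undirected edge costs. Each voxel lies in exactly one block, because $\sigma_j$ is a permutation.

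Multiply (9) by $D=Q^R\sum_v\deg(v)$. The blocks of $v$ then have coefficient $\deg(v)$. Replace these blocks by $\deg(v)$ copies each, tying corresponding voxels by edges of cost $Dz$. This is an instance of (2) with $D$ blocks. A segmentation that cuts a tie has normalized energy at least $z$, so it suffices to analyze (9).

*Completeness.* Suppose that $\ell$ satisfies a $1-\eta$ fraction of the edges. Let $F_{vj}(y)=1$ exactly when $y_{\ell(v)}<Qx_j$. If $y_{\ell(v)}=a$, the two sets in the bracket are $S_{(a+1)/Q}$ and $T_a$. Every $x_j$ is a multiple of $1/Q$, so by (3) the bracket has mean $f(\mathbf x)+\mathbb E\,\Psi(T)$. The other terms total at most $\alpha|U|+A|U|\eta\le\varepsilon$.

*Soundness.* Suppose that (9) is below $z-\varepsilon$. Consider a vertex $v$ for which no $F_{vj}$ is $\delta$-split. With probability at least $1-2|U|\delta$, both sets in the bracket equal the set of $j$ with majority value 1. For such a $v$, the bracket has mean at least $(1-2|U|\delta)z=z-\varepsilon/2$.

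The remaining vertices must therefore have probability greater than $\varepsilon/(2z)=2\delta|U|$. Hence there is a $j$ for which $F_v:=F_{vj}$ is $\delta$-split with probability at least $2\delta$.

Draw a random edge, and call a random endpoint $v$ and the other $u$. By Markov's inequality applied to (9):

- each of $I(F_u)$ and $I(F_v)$ exceeds $K$ with probability at most $\delta/4$;
- the disagreement probability on the edge exceeds $\omega/4$ with probability at most $\delta/2$.

So with probability at least $\delta$, the function $F_v$ is $\delta$-split and none of these three events occurs. In that case some coordinate has influence at least $\omega$ in $F_v$. The coordinate matched to it by the edge has influence at least $\omega-2(\omega/4)=\omega/2$ in $F_u$.

Label each vertex independently by a uniformly random coordinate of influence at least $\omega/2$, if it has one. A vertex with $I(F_v)\le K$ has at most $2K/\omega$ such coordinates. In expectation, this labeling satisfies at least a fraction $\delta(\omega/2K)^2>\eta$ of the edges. □

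The hard instances can be drawn in a grid with two slices. Represent each voxel by a row of the lower slice and each edge by a column of the upper slice. Tie each row and each column together by prohibitively expensive edges. Tie the column of an edge to the row of one endpoint, and join it to the row of the other endpoint with the original cost. All other grid edges have cost zero. One voxel in each row inherits the unary costs and the bin, and the others have neither. The minimum energy is unchanged.

Now apply Lemmas 5 and 6 to a test of value close to $\kappa(\mathcal F)$. For per-bin penalties, Theorem 2 lets us take this test from Lemma 3. We obtain the matching lower bound.

**Theorem 3.** *Assume the UGC, and let $1\le C<1/(1-\kappa(\mathcal F))$, where $1/0=\infty$. With directed terms allowed, approximating (2) within $C$ is NP-hard, even on a 3-D grid with two slices. If the penalties in $\mathcal F$ are per-bin or nondecreasing, this holds without directed terms.*

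Thus, under the UGC and $\mathrm P\ne\mathrm{NP}$, Corollary 1 identifies the families of per-bin penalties that admit exact algorithms, and those that admit constant factors. In particular, the squared distance with no offset admits no constant factor.

## 5 Norms of the Whole Histogram

We finally couple all the bins, however many there are, in a single term:

$$E(S)=f(S)+\|s(S)-\hat h\|_p+\tau\|\hat h\|_p .\tag{10}$$

Here $\hat h$ is a nonnegative integer vector and $1<p\le\infty$. Define

$$\theta_*=\exp\!\Big(\frac1p-p^{1/(p-1)}\Big)<1,\qquad\kappa_p=\Big(1-\frac1p\Big)\theta_* ,$$

with $\theta_*=\kappa_\infty=1/e$ when $p=\infty$. For finite $p$ we will use the identity

$$1+p\ln(1/\theta_*)=p^{p/(p-1)}.\tag{11}$$

**Lemma 7.** *Let $\mathbf x\in[0,1]^V$ and $m_b=\sum_{j\in B_b}x_j$. Then $\int_{\kappa_p}^1\|s(S_\theta)\|_p\,d\theta\le\|m\|_p$.*

*Proof.* Write $s_b(\theta)=s_b(S_\theta)$ and $L(\theta)=\|s(S_\theta)\|_p$. Both are nonincreasing. Let $G_b(\theta)=\int_0^\theta s_b$, so that $\theta s_b(\theta)\le G_b(\theta)\le G_b(1)=m_b$. For $p=\infty$ this gives $L(\theta)\le\|m\|_\infty/\theta$, and we integrate over $[1/e,1]$.

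For finite $p$, we have $p\theta^{p-1}s_b^p\le(G_b^p)'$ almost everywhere. Integrating and summing over the bins gives

$$\int_0^1L^p\,d\nu\le\|m\|_p^p,\qquad\text{where } d\nu=p\theta^{p-1}d\theta .\tag{12}$$

Let $w(\theta)=\min\{1,(\theta/\theta_*)^{p-1}\}$. We have $\int_0^{\theta_*}w=\theta_*/p=\theta_*-\kappa_p$. Also $0\le w\le1$, with $w=1$ beyond $\theta_*$. Hence $\int_0^\theta w\ge(\theta-\kappa_p)_+$ for all $\theta\in[0,1]$. Since $L$ is nonnegative and nonincreasing,

$$\int_{\kappa_p}^1L\,d\theta\le\int_0^1wL\,d\theta=\int_0^1\frac{\max\{\theta,\theta_*\}^{1-p}}p\,L\,d\nu .$$

Let $p'=p/(p-1)$. The $p'$-th power of the factor in front of $L$ has $\nu$-integral $p^{-p'}(1+p\ln(1/\theta_*))$, which equals 1 by (11). Hölder's inequality and (12) complete the proof. □

Note that (12) is a classical inequality for decreasing functions, and that $w$ follows Halperin's level-function construction.

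To approximate (10), minimize the convex function $f(\mathbf x)+\|m-\hat h\|_p+\tau\|\hat h\|_p$ over $[0,1]^V$. Return the best of the level sets and the empty set. If $\tau\ge2/\kappa_p-1$, then Lemma 7 and the triangle inequality give

$$\int_{\kappa_p}^1\big(\|s(S_\theta)-\hat h\|_p+\tau\|\hat h\|_p\big)d\theta\le\|m\|_p+(1-\kappa_p)(1+\tau)\|\hat h\|_p\le\|m-\hat h\|_p+\tau\|\hat h\|_p .$$

So the argument of (5) applies with $\kappa=\kappa_p$. Every nonempty set has energy at least 1, so it is enough to solve the convex program to a small additive error. The following tests show that the constant cannot be improved.

**Example.** Let $\Psi=\|\cdot\|_p$. Choose rationals $1=\xi_0>\xi_1>\dots>\xi_k>0$, with $\xi_k$ close to $\theta_*$. Bin 0 has $M$ voxels. For $i\ge1$, bin $i$ has $M(\xi_i^{-p}-\xi_{i-1}^{-p})^{1/p}$ voxels, or $M/\xi_i$ if $p=\infty$, rounded to a multiple of the denominator of $\xi_i$.

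Let $T$ contain a uniformly random $\xi_i$ fraction of bin $i$. Let $\mathbf x$ be its marginal vector, and let $z=\Psi(U)$. Send $M$ to infinity, and then send the mesh to zero and $\xi_k$ to $\theta_*$. We get

$$\frac{\Psi(S_\theta)}M\to\frac1{\max\{\theta,\theta_*\}},\qquad\frac zM\to\frac1{\theta_*},\qquad\frac{\Psi(T)}M\to p^{1/(p-1)},$$

where the last limit is read as 1 for $p=\infty$. For finite $p$, it follows from (11) and
$$1+\sum_{i\ge1}\big(1-(\xi_i/\xi_{i-1})^p\big)\to1+p\ln(1/\theta_*).$$
The value of the test therefore tends to
$$\theta_*\big(1+\ln(1/\theta_*)-p^{1/(p-1)}\big)=\kappa_p .$$

Since $\Psi$ is nondecreasing, Lemmas 5 and 6 apply without directed terms. They produce a sum of $D$ norms, which we must merge into one. By the power mean inequality,

$$\frac1D\sum_g\|s_g\|_p\le D^{-1/p}\|s\|_p ,$$

where $s_g$ is the count vector of block $g$. Replacing the left side by the right side in (9) can only raise the energy, so soundness is preserved. Completeness is also preserved, because $T$ has deterministic counts and equality then holds. After rescaling, and approximating the scale by a rational, we have an instance of (10) with $\hat h=0$. This proves our last result.

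**Theorem 4.** *Fix a rational $p>1$ or $p=\infty$, and a rational $\tau\ge2/\kappa_p-1$. For every $\varepsilon>0$, problem (10) has a polynomial-time $\big(1/(1-\kappa_p)+\varepsilon\big)$-approximation. Under the UGC, every factor below $1/(1-\kappa_p)$ is NP-hard, even without directed terms and with $\hat h=0$.*

The threshold is $1/(1-\frac12e^{-3/2})\approx1.126$ for the Euclidean norm and $e/(e-1)\approx1.582$ for the maximum norm.
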